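# Optimal Competitive Ratios for Capacity Provisioning with Flow Time and Linear Switching Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the online problem of minimizing flow time plus $\alpha$ times the total change in the number of active servers, when no active server may idle. Earlier guarantees for this problem were confined to jobs of identical size. We show that with arbitrary job sizes the optimal competitive ratio of randomized algorithms is $\Theta(\sqrt\alpha\,\log\log\alpha/\log\alpha)$. The upper bound does not depend on the number of jobs or on the range of their sizes. We also show that the optimal ratio is $\Theta(\sqrt\alpha)$ when sizes are not revealed on arrival, and $\Theta(\alpha^{1/4})$ when they are identical. These two results hold for both deterministic and randomized algorithms.

## 1 Introduction

A data center can shorten its queue by switching on more servers, but every change in the number of active servers has a price. Vaze and Nair [1] formulated this tradeoff with the queue modelled explicitly. Jobs arrive over time, an unlimited number of unit-speed servers is available, and a job can use only one server at a time. If $n(t)$ jobs are outstanding and $s(t)$ servers are active in slot $t$, the cost is

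$$C=\sum_t n(t)+\alpha\sum_t|s(t)-s(t-1)|.\tag{1}$$

The distinctive feature of their model is *work neutrality*: a server may not be kept idle in order to save a later start-up.

Work neutrality gives an unfinished job two roles. It accumulates flow time, but it is also the only means of keeping a server on through a lull in arrivals. Work stored in one large job is cheap to hold and can occupy only one server. The same work stored in many small jobs can occupy many servers and is expensive to hold. An online algorithm must choose between these forms before it knows which one will be needed. This choice disappears when all sizes are identical, as is assumed in the worst-case analysis of [1]. In this paper we determine what it costs.

### 1.1 Prior Work

**1.1.1 Capacity provisioning.** In the model of Lin et al. [2], the operating cost in a slot is a convex function of the current number of servers. The optimal competitive ratio with a fractional number of servers is $2$ [3, 4]. No work is carried from one slot to the next in that model.

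**1.1.2 Work-neutral provisioning.** For (1), a ratio of $2$ is achievable when $\alpha\le1$ [1]. For $\alpha>1$ and identical sizes, [1] states an upper bound of $4\alpha^{1/4}$. It also gives an $\Omega(\alpha^{1/4})$ lower bound for the particular rules $s(t)=n(t)/\alpha^\gamma$. We know of no earlier lower bound against all online algorithms, and of no earlier $o(\alpha)$ guarantee for unequal sizes. Offline problems with no-idling constraints or gap costs are treated in [5, 6].

**1.1.3 Servers that may idle.** When idle servers are permitted and pay for power, constant ratios are known. Rutten and Mukherjee [7] obtain a ratio of $5$ for a fluid workload. Sleep management with flow time is studied in [8] for known sizes, and in [9] for unknown sizes with extra speed. For deadlines in place of flow time, see [10].

### 1.2 Comparison with Prior Work

It is suggested in [1] that $\alpha^{1/4}$ is the true order of the competitive ratio. We confirm this for identical sizes, although a different algorithm is needed (Remark 4). For general sizes the exponent turns out to be $1/2$.

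We use several existing ideas.

- Our batching rule is of the kind used for TCP acknowledgment [11].
- Always drawing on the longest remaining supplies is an optimal way to meet an unknown demand from a fixed set of rate-limited supplies [12, 13, 14]. The treatment of draws in Lemma 12 is the majorization argument behind this fact.
- The conflict between finishing short jobs and preserving parallelism also drives the flow time lower bounds of Leonardi and Raz [15].
- Randomly shifted nested grids, systematic sampling, and lower bounds through random inputs are standard tools.

The difficulty particular to (1) is that a job can be held only for a time proportional to its size. The supplies therefore perish, on arbitrarily many time scales at once. Lemma 7 handles this.

### 1.3 Our Contributions

We determine the optimal competitive ratio for (1), as $\alpha\to\infty$, in three settings.

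| Job sizes | Optimal ratio | Attained by | Result |
|---|---|---|---|
| Identical | $\Theta(\alpha^{1/4})$ | a deterministic algorithm | Theorem 3 |
| Arbitrary, unknown | $\Theta(\sqrt\alpha)$ | a deterministic algorithm | Theorem 5 |
| Arbitrary, known on arrival | $\Theta\big(\sqrt\alpha\,\frac{\log\log\alpha}{\log\alpha}\big)$ | a randomized algorithm | Theorems 6 and 8 |

The last row is the main result. All three lower bounds hold against every randomized online algorithm. None of the upper bounds uses faster servers or a fractional number of servers.

## 2 Worst-Case Input

Time is slotted and $\alpha\ge1$. Job $j$ arrives at the start of slot $a_j\ge1$ and has size $w_j\in\mathbb Z^+$. In each slot a schedule selects a set of outstanding jobs and gives each one unit of service. Preemption and migration are allowed, and every job must be completed.

By work neutrality, $s(t)$ is the number of jobs served in slot $t$, with $s(0)=0$. The count $n(t)$ includes the jobs in service. Sizes are revealed on arrival, except in Section 2.3.

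An algorithm $\mathcal A$ is $\mu$-competitive if $\mathbb E[C_{\mathcal A}]\le\mu C_o$ for every fixed finite input. Here $C_o$ is the cost of the optimal offline schedule $\mathsf{OPT}$. The same inequality then holds with both sides averaged over a random input.

We write $n_o(t)$, $s_o(t)$ and $f_j^o$ for the number of jobs, the number of servers and the flow time of job $j$ under $\mathsf{OPT}$. With $W=\sum_jw_j$,

$$W\le\sum_jf_j^o=\sum_tn_o(t)\le C_o,\qquad \sum_t|s_o(t)-s_o(t-1)|\le C_o/\alpha.$$

We describe algorithms server by server. The switching cost is then at most $2\alpha$ for each start-up of a server.

### 2.1 Batching and Random Gaps

**Algorithm $\mathsf{BATCH}(\tau)$:** Add each incoming job to the current batch, and close the batch when it has $\tau$ jobs. After the arrivals of a slot, also close it if its first job has waited $\lfloor\alpha/\tau\rfloor$ slots. Run each closed batch, one job after another, on a fresh server.

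**Lemma 1.** *Suppose that $N$ jobs of the input, possibly partly served, are handed to $\mathsf{BATCH}(\tau)$. Suppose job $j$ is handed over in slot $a_j+\Delta$, with the same $\Delta\ge0$ for all of them. The cost incurred after the handovers is at most $3\alpha N/\tau+4\tau C_o$.*

*Proof.* A batch costs at most $\alpha$ for waiting, $2\alpha$ for switching, and $\tau$ times its work while it runs. At most $N/\tau$ batches are full.

To each other batch, with first job $j$, assign the interval $[a_j,a_j+\lfloor\alpha/\tau\rfloor]$. These intervals are disjoint. In each of them, $\mathsf{OPT}$ either has a job throughout or becomes empty and switches a server off. It pays at least $\alpha/\tau$ in either case, so there are at most $\tau C_o/\alpha$ such batches. ∎

All our lower bounds use the following pattern. Let $M,g,p$ be positive integers with $g\le p$ and $gp\ge\alpha$. An **$(M,g,p)$-cycle** consists of $2p+G$ slots, in each of which $M$ unit jobs arrive, followed by a **gap** of $g$ slots without arrivals. The variable $G\ge1$ is geometric with mean $p$ and independent of everything else. The expected length of a cycle is at most $4p$.

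Jobs of size greater than one are called *long*. They will arrive only at the start of a cycle.

**Lemma 2.** *For any online algorithm, let $Z$ be the smaller of $Mg$ and the service given to long jobs during the gap. The expected cost incurred within the cycle is at least*

$$\frac{\alpha}{2g}\big(Mg-\mathbb E[Z]\big).$$

*Proof.* Number the slots of the cycle from $1$. Let $F$ be the flow time incurred in the cycle, and $q(t)$ the number of unit jobs left at the end of slot $t$.

Some $t\in(p,2p]$ has $q(t)\le F/p$. At least $Mt-F/p$ jobs are served in the first $t$ slots, so one of those slots has at least $M-F/p^2$ active servers. In the gap, at most $q(2p+G)$ unit jobs are served. Hence the difference $\omega$ between the largest and smallest values of $s$ in the cycle satisfies

$$\omega\ge M-\frac F{p^2}-\frac{q(2p+G)+Z}{g}.$$

(If $Z=Mg$, the right side is nonpositive.)

Given $G\ge u$, the event $G=u$ has probability $1/p$ and is independent of $q(2p+u)$. Therefore

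$$\mathbb E[q(2p+G)]=\frac1p\sum_{u\ge1}\mathbb E\big[q(2p+u)\mathbf 1_{G\ge u}\big]\le\frac{\mathbb E[F]}p.$$

Since $\alpha\le gp\le p^2$, we obtain $\alpha\mathbb E[\omega]+2\mathbb E[F]\ge(\alpha/g)(Mg-\mathbb E[Z])$. The cost in the cycle is at least $F+\alpha\omega$. ∎

We call $Mg$ the *volume* of the gap and $Mg-\mathbb E[Z]$ its *shortage*.

### 2.2 Identical Job Sizes

**Theorem 3.** *If all jobs have size $w$, there is a deterministic $O((1+\alpha/w)^{1/4})$-competitive algorithm. Every randomized algorithm has competitive ratio $\Omega(\alpha^{1/4})$ on unit jobs.*

The proof is in Appendix A. For unit jobs, the algorithm estimates the arrival rate over about $\sqrt\alpha$ slots and gives each server a private buffer of about $\alpha^{1/4}$ jobs.

**Remark 4.** The upper bound does not follow from [1]. The algorithm $\mathcal A_{LG}$ given there keeps $s(t)\ge n(t)/\alpha^{1/4}$. Let one unit job arrive in every second slot, for a long time. With integral servers and work neutrality, $\mathcal A_{LG}$ serves each job at once and pays $2\alpha$ for it. Batches of $\lceil\sqrt\alpha\rceil$ jobs cost only $O(\sqrt\alpha)$ per job, so its ratio is $\Omega(\sqrt\alpha)$. The analysis in [1] bounds the downward switching cost by half the sum of the flow time and the upward switching cost, and this step fails on the example.

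### 2.3 Unknown Job Sizes

A *non-clairvoyant* algorithm learns the size of a job only when the job completes.

**Theorem 5.** *$\mathsf{BATCH}(\lceil\sqrt\alpha\rceil)$ is non-clairvoyant and $11\sqrt\alpha$-competitive for arbitrary sizes. Every randomized non-clairvoyant algorithm has competitive ratio $\Omega(\sqrt\alpha)$.*

The first statement is Lemma 1 with $\Delta=0$ and $N\le C_o$. The second is proved in Appendix A.

### 2.4 Arbitrary Known Job Sizes

We next show that knowing the sizes helps very little. The proof is given here because it also explains the design of the algorithm.

**Theorem 6.** *Every randomized online algorithm has competitive ratio $\Omega(\sqrt\alpha\log\log\alpha/\log\alpha)$, even if all job sizes are $O(\alpha^2\log\alpha)$.*

*Proof.* Let $k\ge10$ be the smallest integer with $k^k\ge\alpha$, so $k=\Theta(\log\alpha/\log\log\alpha)$. Put

$$g=k\lceil\sqrt\alpha/k\rceil=\Theta(\sqrt\alpha),\qquad X=g^2k^k=O(\alpha^2\log\alpha).$$

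For $0\le i\le k$, *generation $i$* consists of $k^i$ jobs of size $X/k^i$. Generation $0$ arrives in slot $1$.

**The inputs.** The input $\sigma_0$ has stages $i=1,\dots,k$, and each stage has $k$ rounds. A round of stage $i$ starts with the arrival of $k^{i-1}$ jobs of generation $i$. It consists of $X/(k^ig)$ cycles with parameters $(k^{i-1},g,g)$.

The gaps of stage $i$ have total length $X/k^{i-1}$ and total volume $X$. They can be filled exactly by generation $i$, round by round. They can also be filled exactly by generation $i-1$, with one job per server.

Two further inputs extend $\sigma_0$, each by gaps of total volume $X$.

- $\sigma_1$ appends $kg$ cycles with parameters $(k^k,g/k,kg)$.
- $\sigma_2$ appends $X$ empty slots and then $kX/g$ cycles with parameters $(1,g/k,kg)$.

**Offline cost.** In every cycle, keep $M$ servers active and serve unit jobs on arrival. The switching cost on each input is $O(\alpha k^k)=O(X)$. Stage $i$ has expected length $4X/k^{i-1}$.

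On $\sigma_0$ and $\sigma_2$, fill stage $i$ with generation $i$. At most $3k^{i-1}$ jobs are outstanding, so each stage has expected cost $O(X)$. Generation $0$ is run at the end of $\sigma_0$, or is used to fill the appended gaps of $\sigma_2$.

On $\sigma_1$, fill stage $i$ with generation $i-1$ and the appended gaps with generation $k$. At most $3k^i$ jobs are outstanding in stage $i$, which therefore has expected cost $O(kX)$.

Each appended part has expected cost $O(k^2X)$. Hence

$$\mathbb E[C_o(\sigma_0)]=O(kX),\qquad \mathbb E[C_o(\sigma_1)],\ \mathbb E[C_o(\sigma_2)]=O(k^2X).\tag2$$

**Online cost.** At the end of stage $k$, let $Y_k$ be the algorithm's remaining work in generation $k$, and $Y_{<k}$ its remaining work in the earlier generations. Their distribution is the same on all three inputs. At least one of the following cases holds.

*Case 1: $\mathbb E[Y_k+Y_{<k}]\ge1.2X$.* The long jobs have total size $(k+1)X$ and the gaps of $\sigma_0$ have volume $kX$. The total shortage is thus at least $0.2X$. By Lemma 2, the expected cost on $\sigma_0$ is $\Omega(\sqrt\alpha X)$.

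*Case 2: $\mathbb E[Y_k]\le0.6X$.* The appended gaps of $\sigma_1$ have total length $X/k^k$. The earlier generations have at most $2k^{k-1}$ jobs, so they receive at most $2X/k\le0.2X$ service in these gaps. The shortage is at least $0.2X$. Each gap has length $g/k$, so Lemma 2 gives expected cost $\Omega(k\sqrt\alpha X)$.

*Case 3: $\mathbb E[Y_{<k}]\le0.6X$.* On $\sigma_2$, let $Y'$ be the work of generation $k$ that remains after the empty slots. At least $Y'k^k/X$ jobs wait through these $X$ slots, at cost at least $\alpha Y'$. If $\mathbb E[Y']\ge0.2X$, the expected cost is $\Omega(\alpha X)$. Otherwise the appended gaps have shortage at least $0.2X$. In both situations the expected cost is $\Omega(k\sqrt\alpha X)$.

Comparing with (2) gives a ratio of $\Omega(\sqrt\alpha/k)$ in every case. ∎

### 2.5 Algorithm

Case 1 suggests what an optimal algorithm should do. It should deliberately leave about a $1/k$ fraction of the gaps unfilled. The work saved in this way can then replace stored work that has become too old to hold.

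From now on, let $k$ be the largest integer with $k^{50k}\le\alpha$. We assume $k\ge13$, since Theorem 5 covers bounded $\alpha$. Set

$$P=\lfloor\sqrt\alpha/k^{11}\rfloor,\quad c=k^{10}P,\quad R=k^{12},\quad T=RP=k^2c,\quad H=R^{k+12}.$$

Then

$$c=\Theta\Big(\sqrt\alpha\,\frac{\log\log\alpha}{\log\alpha}\Big),\qquad \frac\alpha4\le cT\le\alpha,\qquad HR\le c,\qquad P\ge k^4.\tag3$$

A job is *small* if $w_j\le P$ and *large* otherwise. Put $P_l=PR^l$. A large job has *level* $l\ge1$ if $P_{l-1}<w_j\le P_l$. Its *budget* is

$$b_j=\begin{cases}w_j,&l\le2,\\ w_j-\lceil6w_j/k\rceil,&l\ge3.\end{cases}$$

For $i\ge-1$, choose $\theta_i$ uniformly modulo $P_{i+3}$, subject to $\theta_{i+1}\equiv\theta_i\pmod{P_{i+3}}$. The end of slot $t$ is an *$i$-boundary* if $t\equiv\theta_i\pmod{P_{i+3}}$. Every $(i+1)$-boundary is also an $i$-boundary. An *$i$-window* is the stretch between two consecutive $i$-boundaries. The *deadline* $e_j$ of a job of level $l$ is the first slot $t\ge a_j$ that ends in an $(l-2)$-boundary.

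A *plan* assigns to each large job numbers $x_j(t)\in[0,1]$, supported on $[a_j,e_j]$, with $\sum_tx_j(t)\le b_j$. For nonnegative integer demands $d(t)$, let $U^*$ be the minimum over all plans of the *shortfall* $\sum_t\big(d(t)-\sum_jx_j(t)\big)^+$.

**Lemma 7.** *There is an online procedure $\mathsf{FILL}$ that, on seeing $d(t)$, names $h(t)\le d(t)$ distinct large jobs for slot $t$. Job $j$ is named at most $w_j$ times, and only in slots of $[a_j,a_j+Hw_j)$. For every choice of the boundaries,*

$$\sum_t\big(d(t)-h(t)\big)\le U^*+7W/R.$$

The proof is in Appendix C.

**Algorithm $\mathsf{alg}$:** Divide time into *periods* of $T$ slots. Within a period, number the slots $1,\dots,T$ and call the slots $c,\dots,T$ *working slots*. Each period is independently *skipped* with probability $7/k$. Put $\beta=kc$ in a skipped period and $\beta=c$ otherwise.

1. **Number of servers.** Let $\lambda(t)$ be the total size of the small jobs arriving in slot $t$. Let $\bar\lambda(t)$ be its average over slots $t-c+1,\dots,t$. In working slot $t$, the period's *crew* consists of servers $1,\dots,y(t)$, where
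$$y(t)=\Big\lceil\max_{c\le u\le t}\bar\lambda(u)-k^{-2}\Big\rceil.$$

2. **Demand.** Put $\bar d(t)=(y(t)-\bar\lambda(t))^+$. Round it to an adjacent integer $\hat d(t)$, without bias and independently across slots. Give $\mathsf{FILL}$ the demand $d(t)=\hat d(t)$ in working slots of periods that are not skipped, and $d(t)=0$ in all other slots.

3. **Scheduling.** Assign the jobs named by $\mathsf{FILL}$ to servers $1,\dots,h(t)$. The rest of the crew is on *small duty*. A server on small duty continues its own small job, or takes an unstarted small job that arrived in this period. If it can do neither, it begins a *break*: it stays off until it has missed $\beta$ slots of small duty, counting the present one. Large-job service assigned to a server on a break is not performed, and $\mathsf{FILL}$ is not told of this.

4. **Leftover small jobs.** At the end of the period, release the crew. Split the unfinished small jobs into groups of work at most $2\beta$, with at most one group having work below $\beta$. Run each group on a fresh server.

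5. **Leftover large jobs.** Hand an unfinished job of level $1$ to $\mathsf{BATCH}(c)$ in slot $a_j+HT$. Run any other unfinished large job on a fresh server from slot $a_j+Hw_j$.

A server is on only when it serves a job, so $\mathsf{alg}$ is work neutral.

**Theorem 8.** *For arbitrary job sizes, $\mathsf{alg}$ is $O(\sqrt\alpha\log\log\alpha/\log\alpha)$-competitive.*

The proof is in Appendix B. In outline, the expected cost is $O(c)C_o$ plus $O(T)$ for each unit of demand that $\mathsf{FILL}$ fails to meet. Smoothing the service that $\mathsf{OPT}$ gives to large jobs produces a plan with expected shortfall $O(C_o/k^2)$. The skipped periods allow this plan to fit within the reduced budgets. Lemma 7 and $T=k^2c$ then give the result.

*Discussion:* Theorems 5, 6 and 8 show that knowledge of job sizes is worth a factor of $\Theta(\log\alpha/\log\log\alpha)$. This factor has the same origin in both bounds. It is the number of size classes of polylogarithmic ratio that fit into a range of sizes of ratio $\alpha^{\Theta(1)}$. We have not optimized the constants, and the advantage of $\mathsf{alg}$ over batching is an asymptotic one.

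## 3 Conclusions

We have determined the optimal randomized competitive ratio of work-neutral capacity provisioning with linear switching cost. Allowing unequal job sizes raises the exponent of $\alpha$ from $1/4$ to $1/2$, and simple batching is then within a logarithmic factor of optimal. For deterministic algorithms with known sizes, our results place the ratio between $\Omega(\sqrt\alpha\log\log\alpha/\log\alpha)$ and $O(\sqrt\alpha)$. Whether $\mathsf{alg}$ can be derandomized remains open.

## A Missing Proofs

### Proof of Theorem 3, upper bound

The notation of this proof is independent of Section 2.5. If $w>\alpha$, serving every job at once on its own server costs at most $3W$. Otherwise put

$$c=\lceil(\alpha/w)^{1/4}\rceil,\qquad B=c^2,\qquad K=C_o/w,$$

so that $\alpha\le wB^2\le16\alpha$.

Group the slots into *frames* of length $w$, indexed by $t$. We assign whole jobs to frames, and execute in frame $t+1$ what is assigned to frame $t$. This delay and the execution itself contribute at most $2W$ to the flow time.

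Let $\lambda(t)$ be the number of arrivals in frame $t$, and $x(t)$ the average of $s_o$ over it. Let $V(t)$ be the work left in $\mathsf{OPT}$ at its end, divided by $w$. These quantities vanish for $t\le0$, and

$$\lambda(t)=x(t)+V(t)-V(t-1),\qquad\sum_t\lambda(t)=\sum_tx(t)\le K,\qquad\sum_tV(t)\le\sum_j\Big(\frac{f_j^o}w+1\Big)\le2K.$$

The total variation of $s_o$ is at most $16K/B^2$.

**Estimating the rate.** For each multiple $t\ge0$ of $B$, let $y$ on frames $(t,t+B]$ be the integer nearest to

$$z_t=B^{-2}\sum_{0\le i,i'<B}\lambda(t-i-i').$$

Let $\omega_t$ be the difference between the largest and smallest values of $s_o$ in frames $(t-2B,t+B]$, and let $m$ be one of its values there. Put $v_t=B^{-2}\sum_{t-2B<u\le t}V(u)$.

Telescoping gives $|z_t-m|\le\omega_t+v_t$. Since $m$ is an integer, rounding at most doubles this distance. The chosen value of $y$ is therefore within $\epsilon_t=3\omega_t+2v_t$ of $x(u)$ for every $u\in(t-2B,t+B]$. Summing over multiples of $B$ gives $\sum\epsilon_t=O(K/B^2)$. Hence

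$$E:=\sum_t|y(t)-x(t)|=O(K/B),\qquad J:=\sum_t|y(t)-y(t-1)|=O(K/B^2).$$

**Distributing the jobs.** Arriving jobs join a common queue. In frame $t$, each of the *lanes* $1,\dots,y(t)$ takes the newest job in the queue. A lane that finds none has a *miss*. A job not taken in its first $B$ frames is removed, and is handed to $\mathsf{BATCH}(c)$ in slot $a_j+Bw$.

Let $Q(t)$ be the queue length at the end of frame $t$, before removals. The queue then holds only jobs from the last $B$ frames, and these had priority over all older jobs. Thus

$$Q(t)=\max_{t-B\le u\le t}\sum_{u<v\le t}\big(\lambda(v)-y(v)\big)\le V(t)+\sum_{t-B<v\le t}|y(v)-x(v)|.$$

It follows that $\sum_tQ(t)=O(K)$, so the queue contributes $O(C_o)$ to the flow time. The number of removed jobs is $N\le\sum_tQ(t)/B=O(K/B)$. The number of misses is

$$U=\sum_ty(t)-\Big(\sum_t\lambda(t)-N\Big)\le E+N=O(K/B).$$

**Serving the lanes.** For each lane $i$ and each maximal interval on which $y\ge i$, use one server with a private buffer. Jobs taken by the lane enter this buffer. The server starts when the buffer holds $c$ jobs, serves one job per frame, and stops when it finds the buffer empty. At the end of the interval it serves whatever remains.

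There are at most $J$ such intervals, and a buffer never exceeds $c$ jobs. Between a start and a stop within an interval there are at least $c$ misses. The lanes therefore cost at most

$$w\Big(c\sum_ty(t)+c^2J\Big)+2\alpha\Big(J+\frac Uc\Big)=O(c)\,C_o.$$

By Lemma 1, the removed jobs cost at most $3\alpha N/c+4cC_o=O(c)C_o$. ∎

### Proof of Theorem 3, lower bound

Take $M=g=\lceil\alpha^{1/4}\rceil$ and $p=g^3$, and concatenate $M$ cycles. There are no long jobs, so Lemma 2 gives expected cost at least $\alpha M^2/2$.

An offline schedule can use $M-1$ servers in each gap and in the $(M-1)g$ slots before it, and $M$ servers at all other times. The backlog built before a gap exactly fills that gap. The expected cost per cycle is at most $4Mp+(Mg)^2+2\alpha=O(\alpha)$. The initial and final switching cost at most $2\alpha M$. The ratio is therefore $\Omega(M)$. ∎

### Proof of Theorem 5, lower bound

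Let $g=\lceil\sqrt\alpha\rceil$ and $L=2g^2$. Three long jobs arrive in slot $1$. A uniformly random one has size $2L$, and the other two have size $L$. The rest of the input consists of $2L/g$ cycles with parameters $(2,g,g)$, whose gaps have total volume $4L$.

Offline, two servers stay on throughout. In the gaps, one serves the largest job and the other serves the two remaining long jobs in turn. The expected cost is $O(L+\alpha)=O(L)$.

Let $Z_1$ be the sum of the variables $Z$ of Lemma 2 over the first quarter of the cycles, and $Z_2$ their sum over the rest. Then $Z_1\le L$.

Follow the online algorithm until the first quarter ends or some long job has received $L$ units, whichever is earlier. Let $u_1,u_2,u_3$ be the service given to the long jobs by then. This vector is independent of which job is largest, and $u_1+u_2+u_3\ge Z_1$.

The largest job receives at most $3L/2$ units in the later gaps. Each other long job $j$ receives at most $L-u_j$. Thus

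$$\mathbb E[Z_1+Z_2]\le\mathbb E[Z_1]+\tfrac72L-\tfrac23\mathbb E[Z_1]\le\tfrac{23}6L.$$

The shortage is at least $L/6$, so Lemma 2 gives expected cost $\Omega(\sqrt\alpha L)$. ∎

## B Proof of Theorem 8

A period without small arrivals has $y\equiv0$ and costs nothing in steps 1–4. Sums over $I$ below range over the other periods. For such a period $I$, define

$$y_I=y(T),\qquad U_I=\sum_{t=c}^T\big(\hat d(t)-h(t)\big),\qquad \Delta_I=\max_{c\le t\le T}\Big|\sum_{u=c}^t\big(\hat d(u)-\bar d(u)\big)\Big|.$$

The rounding errors are independent and centered, with variance at most $1/4$. Doob's $L^2$ inequality gives $\mathbb E[\Delta_I]\le\sqrt T\le c$.

**Lemma 9.** *The flow time of the small jobs of period $I$, plus the switching cost of its steps 3 and 4, is*

$$O\big(\beta T(y_I+1)+T\Delta_I+\alpha U_I/\beta\big).$$

*Proof.* For a working slot $t$, let $\Lambda(t)=\sum_{u=1}^t\lambda(u)$ and $\bar\Lambda(t)=\sum_{u=c}^t\bar\lambda(u)$. Each $\lambda(u)$ has coefficient at most one in $\bar\Lambda(t)$. The coefficient equals one outside the first $c$ and the last $c$ slots of $[1,t]$. Hence

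$$0\le\Lambda(t)-\bar\Lambda(t)\le c\bar\lambda(c)+c\bar\lambda(t)\le2c(y_I+1).\tag4$$

Let $S(t)=\sum_{u=c}^t(y(u)-h(u))$ be the total small duty assigned through slot $t$. We have

$$y-h=(y-\bar d)+(\bar d-\hat d)+(\hat d-h),\qquad \bar\lambda-k^{-2}\le y-\bar d\le\bar\lambda,\qquad \hat d-h\ge0.\tag5$$

Let $N(t)$ be the part of $S(t)$ missed in breaks. The unfinished small work of the period at the end of slot $t$ is $Q(t)=\Lambda(t)-S(t)+N(t)$.

If a break begins in slot $u$, every unfinished small job of the period belongs to a server, so $Q(u)\le Py_I$. By (4) and (5),

$$N(u)\le Py_I+\Delta_I+U_I.$$

Apply this to the last such slot. All breaks but at most one per server are complete by then. So there are at most $2y_I+(\Delta_I+U_I)/\beta$ breaks. The number of crew start-ups exceeds the number of breaks by at most $y_I$.

For any working slot $t$, let $u\le t$ be the last slot in which a break began. Then $N(t)-N(u)\le\beta y_I$, and (4) and (5) give

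$$Q(t)\le Py_I+2c(y_I+1)+T/k^2+2\Delta_I+\beta y_I\le4\beta(y_I+1)+2\Delta_I.$$

If no break has begun, the same bound follows from $N(t)=0$. Before slot $c$, the unfinished work is at most $c\bar\lambda(c)$, so it holds there too.

At most $Q(t)+y_I$ small jobs of the period are outstanding in slot $t$. Step 4 forms at most $Q(T)/\beta+1$ groups, each of cost at most $2\alpha+4\beta^2=O(\alpha)$. Adding these costs and using $\alpha=O(\beta T)$ proves the lemma. ∎

Let $I^+$ consist of $I$ and its two neighbouring periods. Let $m_I$ and $M_I$ be the minimum and maximum of $s_o$ on $I^+$, and let $F_I=\sum_{t\in I^+}n_o(t)$.

Let $V(t)\le Pn_o(t)$ be the small work left in $\mathsf{OPT}$ at the end of slot $t$. Let $\bar s_{\rm sm}(t)$ be its average service of small jobs over the last $c$ slots. All these quantities vanish before the input starts. Conservation of work gives

$$\bar\lambda(t)=\bar s_{\rm sm}(t)+\frac{V(t)-V(t-c)}c.\tag6$$

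**Lemma 10.** *$\sum_IT(y_I-m_I)^+=O(C_o/k^2)$ and $\sum_IT(y_I+1)=O(C_o)$.*

*Proof.* On $I^+$, $V$ decreases by at most $M_I$ per slot. Averaging over the $L=k^6P$ slots that start at $t\in I$ gives $V(t)\le PF_I/L+LM_I$. By (6), in every working slot of $I$,

$$\bar\lambda(t)-m_I\le2(M_I-m_I)+\frac{m_I}{k^4}+\frac{F_I}{k^6c}.$$

For real $z$, integer $m$ and $0<\eta<1$, we have $(\lceil z-\eta\rceil-m)^+\le(z-m)^+/\eta$. Taking $\eta=k^{-2}$ gives

$$T(y_I-m_I)^+\le2k^2T(M_I-m_I)+\frac{Tm_I+F_I}{k^2}.$$

Now $\sum_I(M_I-m_I)\le3C_o/\alpha$, $\sum_ITm_I\le W$ and $\sum_IF_I\le3C_o$. Since $k^4T\le\alpha$, the first claim follows.

A job arrives in each period $I$ under consideration. In the following $T$ slots, $\mathsf{OPT}$ either stays nonempty or switches a server off. It therefore pays at least $T$ on $I^+$, so $\sum_IT\le3C_o$. The second claim follows from this, the first claim and $\sum_ITm_I\le W$. ∎

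**Lemma 11.** *For the demands generated by $\mathsf{alg}$, $\mathbb E[U^*]=O(C_o/k^2)$.*

*Proof.* For a large job $j$, let $\bar x_j(t)$ be the fraction of the last $c$ slots in which $\mathsf{OPT}$ served $j$. These numbers lie in $[0,1]$, sum to $w_j$, and vanish outside $[a_j,a_j+f_j^o+c]$. In a working slot of $I$, (6) gives

$$\sum_j\bar x_j(t)\ge m_I-\bar\lambda(t)-V(t-c)/c.$$

Summing over working slots and using Lemma 10,

$$\sum_t\Big(\bar d(t)-\sum_j\bar x_j(t)\Big)^+\le\sum_IT(y_I-m_I)^++\frac Pc\,C_o=O(C_o/k^2).\tag7$$

We turn $\bar x$ into a plan in three steps.

*Rounding.* Realize $\hat d(t)$ as the number of points of $\xi_t+\mathbb Z$ in $[0,\bar d(t))$, where the $\xi_t$ are independent and uniform on $[0,1)$. Lay half-open intervals of lengths $\bar x_j(t)$ consecutively from $0$. Put $\hat x_j(t)=1$ if one of those points lies in the interval of $j$, and $\hat x_j(t)=0$ otherwise.

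Then $\mathbb E[\hat x_j(t)]\le\bar x_j(t)$. Moreover, $\hat d(t)-\sum_j\hat x_j(t)$ is nonnegative, and its mean is the summand in (7). Let $x_j(t)=\hat x_j(t)$ in working slots of periods that are not skipped, and $x_j(t)=0$ elsewhere. The expected shortfall of $x$ is $O(C_o/k^2)$.

*Budgets.* Let $X_j=\sum_tx_j(t)$, and delete $(X_j-b_j)^+$ of the units of job $j$. For levels $1$ and $2$, $X_j$ is at most a sum of independent Bernoulli variables with total mean at most $w_j=b_j$. The expected deletion is at most $\sqrt{w_j}\le w_j/k^2$.

For higher levels, $X_j$ is a sum over periods of independent variables in $[0,T]$. Its mean is at most $(1-7/k)w_j\le b_j$ and its variance is at most $Tw_j$. Since $w_j>RT$, the expected deletion is at most $\sqrt{Tw_j}\le w_j/k^6$.

*Deadlines.* Delete job $j$ entirely if $e_j<a_j+f_j^o+c$. For a job of level $l$, the difference $e_j-a_j$ is uniform on $\{0,\dots,P_{l+1}-1\}$, and $P_{l+1}\ge Rw_j$. The expected loss is at most

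$$\frac{f_j^o+c}{R}\le\frac{f_j^o}R+\frac{w_j}{k^2}.$$

What remains is a plan, and its expected shortfall is $O(C_o/k^2)$. ∎

*Proof of Theorem 8.* In a skipped period, $\beta=kc$ and $U_I\le Ty_I$. The cost in Lemma 9 is then $O(kcT(y_I+1)+T\Delta_I)$. A period is skipped with probability $7/k$.

In any other period, the cost is $O(cT(y_I+1)+T\Delta_I+TU_I)$. The values $U_I$ of these periods add up to $\sum_t(d(t)-h(t))$. By Lemmas 7, 10 and 11, the expected total over all periods is

$$O(c)\sum_IT(y_I+1)+O(T)\big(\mathbb E[U^*]+W/R\big)=O(c)\,C_o.$$

It remains to count the flow time of the large jobs and the switching in step 5. By (3), each large job spends at most $HRw_j\le cw_j$ slots in the system before step 5 applies to it.

There are at most $W/P$ jobs of level $1$. By Lemma 1, they then cost at most $3\alpha W/(Pc)+4cC_o=O(c)C_o$. Any other large job has $w_j>T$, and then costs at most $w_j+2\alpha=O(cw_j)$.

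Hence $\mathbb E[C_{\mathsf{alg}}]=O(c)C_o$, and (3) completes the proof. ∎

## C Proof of Lemma 7

We first remove the demand that no plan can meet. We then meet the rest from abstract containers, which pass unused capacity to one another. Finally we back the containers with real jobs.

### C.1 Filtering the demand

Consider the following network. An edge of capacity $b_j$ joins the source to job $j$. An edge of capacity $1$ joins job $j$ to each slot of $[a_j,e_j]$. An edge of capacity $d(t)$ joins slot $t$ to the sink.

Maintain an integral maximum flow as slots are added, augmenting along simple paths. Such a path never reduces the flow on an edge into the sink. It cannot increase the flow from an earlier slot either, because the total for the earlier slots was already maximum.

The flow $\tilde d(t)$ from slot $t$ is therefore fixed at time $t$, and $\sum_t(d(t)-\tilde d(t))=U^*$. The final flow is a $0/1$ plan $x^*$ with $\sum_jx_j^*(t)=\tilde d(t)$ for all $t$. We use $x^*$ only in the analysis.

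### C.2 Containers

When a large job $j$ arrives, open a *container* $j$ of the same level, with *length* $r_j=b_j$. In slot $t$, *draw* from the $\tilde d(t)$ longest open containers, reducing each of their lengths by one.

At the end of the slot, perform the following step for every $i\ge1$ for which this moment is an $i$-boundary, in increasing order of $i$.

**Step $i$.** The *cap* of an open container $j$ of level at least $i+3$ is its length at the start of the current $(i+2)$-window, which is the one containing the slot just ended. If the container was opened within that window, its cap is $b_j$. Close the containers of level $i$ one at a time. *Credit* each unit of a closed container's length, in turn, to a shortest container of level at least $i+3$ that is below its cap. A credit increases the length by one. If no such container exists, drop the unit.

By induction, $r_j\le b_j$ always holds. A container of level $l$ is open for at most $P_{l+3}$ slots.

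**Lemma 12.** *In every slot $t$, at least $\tilde d(t)$ open containers have positive length.*

*Proof.* Let $r_j^*\le b_j$ be the amount that $x^*$ has yet to take from job $j$. For integers $z\ge1$, put

$$\phi(z)=\sum_{j\text{ open}}\min(r_j,z),\qquad\phi^*(z)=\sum_{j\text{ arrived}}\min(r_j^*,z).$$

We show that $\phi\ge\phi^*$ after every arrival, every slot's draws, and every complete step. This suffices, because $\phi^*(1)\ge\tilde d(t)$ just before the draws of slot $t$. Arrivals clearly preserve the inequality.

*Draws.* If at least $\tilde d(t)$ containers are longer than $z$, then $\phi(z)$ is unchanged and $\phi^*(z)$ does not increase. Otherwise every container longer than $z$ is drawn from, and

$$\phi_{\rm new}(z)=\phi(z+1)-\tilde d(t)\ge\phi^*(z+1)-\tilde d(t)\ge\phi^*_{\rm new}(z).$$

*Step $i$.* If every unit is credited to a container of length less than $z$, then $\phi(z)$ does not decrease. Otherwise some unit is dropped or goes to a container of length at least $z$. From that moment to the end of the step, every open container of level at least $i+3$ has $r_j\ge\min(\mathrm{cap}_j,z)$.

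Let $\phi_0\ge\phi_0^*$ be the two functions at the start of the current $(i+2)$-window. All containers open at that time had level at least $i+3$, and they are all still open. Let $\mathcal N$ be the set of jobs of level at least $i+3$ that have arrived since then. After the step,

$$\phi(z)\ge\phi_0(z)+\sum_{j\in\mathcal N}\min(b_j,z)\ge\phi_0^*(z)+\sum_{j\in\mathcal N}\min(b_j,z)\ge\phi^*(z).$$

For the last inequality, note that this moment is an $i$-boundary. Every arrived job of level at most $i+2$ has therefore passed its deadline and has $r_j^*=0$. ∎

We also need the fact that credits only undo recent draws. Fix a container and slots $u\le t$, and let $\mathrm{dr}(u,t)$ be its number of draws in slots $u+1,\dots,t$. Then

$$\text{its credit from steps }1,\dots,i\text{ at the ends of slots }u,\dots,t\ \le\ P_{i+5}+\mathrm{dr}(u,t).\tag8$$

Indeed, a credit that raises the length from $z-1$ to $z$ has $z\le\mathrm{cap}_j$. So a draw lowered the length from $z$ to $z-1$ within the last $P_{i+5}$ slots. Mapping each credit to the latest such draw is injective, and there is at most one draw per slot.

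### C.3 Tokens

Job $j$ has $w_j$ *tokens*, and we also create *blank* tokens. A token of a level-$l$ job has *grade* $\max(l,2)$. A blank has grade $\infty$.

A new container $j$ of level $l$ receives $b_j$ of its job's tokens and a *cushion* of $\sum_{1\le i\le l-3}P_{i+1}$ blanks. The other $w_j-b_j$ tokens are its *reserve*, which is kept aside until it closes. Each draw removes one token from the container. Unless that token is blank, $\mathsf{FILL}$ names the job to which it belongs.

Tokens move according to three rules. They do not affect the lengths or credits of Section C.2.

**Rule 1 (forming a bundle).** When a container of level $i$ and length $r$ closes, replace its far tokens, defined in Rule 3, by blanks. Add its reserve. The $r$ tokens of highest grade form a *bundle* of level $i$. Discard the others.

**Rule 2 (placing a bundle).** Every open container $j$ of level at least $i+3$ has an account $D_{j,i}$, initially zero. For a bundle of level $i$ with $r$ tokens, do the following in order.

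- If some account $D_{j,i}$ is positive, give the whole bundle to a container with the largest one, and decrease that account by $r$. Otherwise discard the bundle.
- Increase each account $D_{j,i}$ by the credit that container $j$ received from this closing.
- If an account exceeds $P_{i+1}$, reduce it to $P_{i+1}$ and give the container as many new blanks as the excess.

**Rule 3 (using tokens).** In a container of level $l$, a bundle of level $i$ and its tokens are *far* if $i\le l-7$, and *near* otherwise. A far token received at the end of slot $v$ *expires* at the end of slot $v+P_{i+10}$. If it is still there, it is then replaced by a blank that belongs to no bundle. A draw takes a far token of earliest expiry if there is one. Otherwise it takes any token, subject to each near bundle being used in increasing order of grade.

A bundle of level $i$ has at most $P_i$ tokens, so $-P_i\le D_{j,i}\le P_{i+1}$. The number of tokens in container $j$ equals $r_j+\text{cushion}-\sum_iD_{j,i}$, which is at least $r_j$. Thus every draw and every application of Rule 1 is possible.

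Since bundles move whole, the tokens of a job never lie in two containers at once. The jobs named in a slot are therefore distinct, and job $j$ is named at most $w_j$ times.

**Lemma 13.** *A token of job $j$ can be drawn only before slot $a_j+Hw_j$.*

*Proof.* We claim that in a bundle of level $l$, for each $1\le m\le k$, at least a fraction $m/k$ of the tokens have grade greater than $l-m$. This is clear for $l\le2$.

Let $l\ge3$, and consider a container of level $l$ that closes with length $r$. Its own tokens and all blanks have grade greater than $l-m$. Each near bundle in it has level at least $l-6$. By induction, at least a fraction $(m-6)/k$ of that bundle had grade greater than $l-m$ when it was formed. Using lower grades first preserves this property.

After the far tokens are replaced, the container thus has at least $(m-6)r/k$ tokens of grade greater than $l-m$. The reserve adds at least $6r/k$ more, which proves the claim.

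Taking $m=k$, every token in a bundle of level $i$ has grade greater than $i-k$. A token of a job $j$ of level $l$ has grade at most $l+1$. It therefore belongs only to bundles of level at most $l+k$, and the levels of these bundles strictly increase.

The token spends at most $P_{l+3}$ slots in its own container or reserve. In a bundle of level $i$ it spends at most $P_{i+10}$ slots, since a far bundle expires by then and the container of a near bundle closes within $P_{i+9}$ slots. Its total lifetime is at most $3P_{l+k+10}<Hw_j$. ∎

**Lemma 14.** *At most $7W/R$ blanks are created.*

*Proof.* Blanks are created in four ways.

*Cushions.* The cushion of a job $j$ of level $l$ has at most $2P_{l-2}\le2w_j/R$ blanks.

*Excess in accounts.* Let $\Psi_i=\sum_jD_{j,i}^2$, summed over open containers. Consider a closing at level $i$ with length $r$ and credits $q_j\ge0$, where $\sum_jq_j\le r$. Let $D^+$ be the larger of zero and the largest account. The first two actions of Rule 2 increase $\Psi_i$ by at most

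$$2\sum_jD_{j,i}q_j-2rD^++\sum_jq_j^2+r^2\le2r^2\le2P_ir.$$

Each blank created by the third action decreases $\Psi_i$ by at least $2P_{i+1}$. Nothing else increases $\Psi_i$. The lengths at closing sum to at most $W$, so at most $W/R$ such blanks are created over all levels.

For the last two sources, fix a container $j$ of level $l$. On any interval, the number of tokens it receives in bundles of level $i'$ exceeds its credit from step $i'$ by at most $P_{i'+1}+P_{i'}$, the range of the account. Together with (8), this gives

$$\text{tokens received in bundles of level}\le i\text{ at the ends of slots }u,\dots,t\ \le\ 2P_{i+5}+\mathrm{dr}(u,t).\tag9$$

*Far tokens at closing.* There are none unless $l\ge8$. Let $u$ be the last slot in which a token that is not far was drawn, or $u=a_j$ if there is no such slot. No far token is present during slot $u$, and every later draw takes a far token. By (9) with $i=l-7$, at most $2P_{l-2}\le2w_j/R$ far tokens remain at closing.

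*Expired tokens.* Let $E(t)$ count the tokens that have expired in the container by the end of slot $t$. We show by induction that

$$E(t)\le2R^{-5}(t-a_j+1).$$

Call a token *urgent* if it is far and its expiry is at most $t$. Let $u\le t$ be the last slot in which a token that is not urgent was drawn, or $u=a_j$ if there is no such slot. By Rule 3, no urgent token is present during slot $u$.

Every urgent token present afterwards was therefore received at the end of slot $u$ or later. Its bundle has a level $i$ with $P_{i+10}\le t-u$. If no level satisfies this, then $E(t)=E(u-1)$. Otherwise let $i$ be the largest such level. Every draw in $(u,t]$ takes an urgent token, so (9) gives

$$E(t)-E(u-1)\le2P_{i+5}\le2R^{-5}(t-u).$$

This completes the induction. The container is open for at most $P_{l+3}\le R^4w_j$ slots, so at most $2w_j/R$ tokens expire in it.

The four sources together create at most $(2+1+2+2)W/R$ blanks. ∎

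*Proof of Lemma 7.* By Lemma 12, exactly $\tilde d(t)$ tokens are drawn in slot $t$. The difference $\tilde d(t)-h(t)$ is the number of blanks among them. By Section C.1 and Lemma 14,

$$\sum_t\big(d(t)-h(t)\big)\le U^*+7W/R.$$

The named jobs are distinct, job $j$ is named at most $w_j$ times, and Lemma 13 gives the required range of slots. ∎
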